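\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ph}{\varphi}

\begin{document}

\title{Designs for estimating all coefficients at once in polynomial regression with no intercept}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{dms2019} found, for each single coefficient of a polynomial regression of degree $n$ with no intercept on $[-1,1]$, a design that estimates it with minimal variance. We ask how well one design can serve all these coefficients. The best efficiency that can be guaranteed for all of them is shown to be $\pi/(\log n+O(1))$. It is $\pi^2/(2\log n+O(1))$ if only the even or only the odd coefficients matter, or if the design space is $[0,1]$. We construct designs attaining these values, show that every asymptotically optimal design for all coefficients is uniform on a logarithmic scale around the origin, and determine the best efficiency for an arbitrary set of coefficients up to an absolute constant factor.
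\end{abstract}

\section{Introduction}\label{sec1}

Suppose that observations follow the model
\begin{equation}\label{model}
Y_i=\theta_1x_i+\theta_2x_i^2+\dots+\theta_nx_i^n+\varepsilon_i ,
\end{equation}
where $n\ge2$, the errors are centered and uncorrelated with a common variance, and the experimenter chooses the points $x_i\in[-1,1]$. For the model with an intercept, \citet{studden1968} found the designs that estimate a given coefficient $\theta_p$ with minimal variance. \citet{dms2019} solved this problem for model \eqref{model}, and treated slopes and extrapolation in \citet{dms2020a,dms2020b}. These designs depend on $p$. Already for $n=4$ the points $\pm1$ receive one ninth of the observations if $p=1$ and one third if $p=3$, while the even coefficients require other support points.

An experiment usually has to provide estimates of several coefficients. This suggests the following question. \emph{By what factor $R_n$ must the sample size be increased if a single design is to estimate every $\theta_p$ as precisely as the optimal design for that $\theta_p$ does?} Mixing the $n$ optimal designs gives $R_n\le n$. The arcsine design, the standard choice for large degrees [see \citet{ks1976}], also needs a factor of order at least $n$ (Example \ref{ex2}).

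The number $1/R_n$ is the optimal value of the standardized maximin criterion of \citet{dette1997} [see also \citet{ds1998}]. The criterion of \citet{elfving1959}, which compares the variances without standardization, was studied for polynomial regression by \citet{murty1971} and \citet{ds1994}. It is governed by the coefficients with the largest variances and gives no useful efficiency guarantee for the others. \citet{df2001} maximize a minimum of efficiencies that involves the highest coefficients of models of different degrees. We are not aware of any earlier result on the growth of $R_n$, with or without an intercept.

In this paper we prove that
\[
R_n=\frac1\pi\log n+O(1),
\]
and that the constant $1/\pi$ becomes $2/\pi^2$ for the coefficients of one parity. For an arbitrary set of coefficients, the factor is comparable to the number of dyadic blocks that contain one of their indices. The results also hold in the model with an intercept. Two of our tools are classical. We write polynomials in terms of analytic functions in the unit disc, as in Szeg\H{o}'s theory of orthogonal polynomials [see \citet{szego1975}], and we obtain lower bounds by averaging over a least favourable distribution, which here gives $\theta_p$ a weight of about $1/p$.

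Section \ref{sec2} defines the criterion, recalls the optimal variances of the single coefficients and prepares two estimates. Section \ref{sec3} contains the main results, their proofs and some examples. Throughout, $C$ denotes positive absolute constants whose value may change from place to place, and the constants in $O(\cdot)$ are absolute as well. We do not compute them.

\section{Maximin efficient designs}\label{sec2}

A design is a probability measure $\xi$ on $[-1,1]$. Its information matrix is $M(\xi)=\int ff^\top d\xi$, where $f(x)=(x,\dots,x^n)^\top$. By Carath\'eodory's theorem every such matrix also belongs to a design with finite support. Let $b_p(P)$ be the coefficient of $x^p$ in the polynomial $P$. The normalized variance of the best linear unbiased estimate of $\theta_p$ is
\begin{equation}\label{var}
\Phi_p(\xi)=e_p^\top M^-(\xi)e_p=\sup\Big\{\frac{b_p(P)^2}{\int P^2d\xi}:\ \deg P\le n,\ P(0)=0,\ b_p(P)\neq0\Big\},
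\end{equation}
with the value $\infty$ if $\theta_p$ is not estimable [see \citet{puk2006}]. Put $V_p=\min_\xi\Phi_p(\xi)$, so that $V_p/\Phi_p(\xi)$ is the efficiency of $\xi$ for $\theta_p$. For a nonempty set $S\subset\{1,\dots,n\}$ we define
\[
R(\xi,S)=\max_{p\in S}\frac{\Phi_p(\xi)}{V_p},\qquad R_n(S)=\inf_\xi R(\xi,S),\qquad R_n=R_n(\{1,\dots,n\}).
\]
Since $\Phi_p(\alpha\xi+(1-\alpha)\xi')\le\Phi_p(\xi)/\alpha$, mixing two designs shows that
\begin{equation}\label{sub}
1\le R_n(S\cup S')\le R_n(S)+R_n(S').
\end{equation}

For given $p$, let $N\in\{n-1,n\}$ be the number with the parity of $p$. If $m\ge p$ and $m-p$ is even, the coefficient of $x^p$ in the Chebyshev polynomial $T_m$ has absolute value
\begin{equation}\label{tau}
\tau_p(m)=\frac{m}{p!}\prod_{l=1}^{p-1}(m+p-2l).
\end{equation}
We abbreviate $\tau=\tau_p(N)$. Part (a) of the next theorem is due to \citet{studden1968}. Part (b) follows by Elfving's theorem from the extremal polynomials identified in \citet[Theorem 3.1]{dms2019}.

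\begin{theorem}\label{known}
\begin{itemize}
\item[(a)] In the model with an intercept the minimal variance for $\theta_p$ is $\tau^2$.
\item[(b)] In model \eqref{model} we have $V_p=\tau^2$ if $p$ is odd. If $p$ is even and $N=2k$, then $V_p=b_p(E_{2k})^2$, where $E_{2k}(x)=T_k((1+\gamma)x^2-\gamma)$ and $\gamma=\cos\frac{\pi}{2k}$.
\end{itemize}
\end{theorem}

\begin{lemma}\label{lemV}
There is an absolute constant $C_0>0$ such that $\tau^2/(1+C_0/p)\le V_p\le\tau^2$.
\end{lemma}

\noindent{\bf Proof.} Only the lower bound for $p=2l$ needs an argument. As $T_{2k}(x)=T_k(2x^2-1)$, we have
\[
\frac{\sqrt{V_p}}{\tau}=\Big(\frac{1+\gamma}2\Big)^l\,\frac{|T_k^{(l)}(\gamma)|}{T_k^{(l)}(1)}.
\]
Now $1-\gamma\le\pi^2/(8k^2)$, and $|T_k^{(l+1)}|\le T_k^{(l+1)}(1)=\frac{k^2-l^2}{2l+1}T_k^{(l)}(1)$ on $[-1,1]$. Hence
\[
\frac{\sqrt{V_p}}{\tau}\ge\Big(1-\frac{\pi^2}{8p}\,\frac{l^2}{k^2}\Big)\Big(1-\frac{\pi^2}{8p}\,\frac{k^2-l^2}{k^2}\Big)\ge1-\frac{\pi^2}{8p}>\frac13,
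\]
which implies the assertion. \hfill$\Box$

\medskip
From now on we write
\[
x=\sin\ph,\qquad z=e^{-2i\ph},\qquad -\pi/2\le\ph\le\pi/2,
\]
and integrals in $\ph$ extend over this interval. The polynomials in $x$ of degree at most $n$ have the basis $c_0,\dots,c_n$, where $c_m=\cos m\ph$ for even $m$ and $c_m=\sin m\ph$ for odd $m$. In fact $c_m=(-1)^{\lfloor m/2\rfloor}T_m(x)$. Put $\eta=1$ if $p$ is even and $\eta=-i$ if $p$ is odd. Then
\[
c_{N-2j}=\re(\eta e^{iN\ph}z^j),\qquad 0\le j\le N/2 .
\]
The normalized coefficient functional $\ell(P)=(-1)^{\lfloor p/2\rfloor}b_p(P)/\tau$ vanishes on the polynomials whose parity is opposite to that of $p$, and
\begin{equation}\label{ell}
\ell(c_{N-2j})=a_j,\qquad\text{where}\quad
a_j=\begin{cases}\tau_p(N-2j)/\tau,&0\le j\le (N-p)/2,\\ 0,&j>(N-p)/2.\end{cases}
\end{equation}
The sequence $(a_j)$ is almost geometric. Thus, on polynomials $\re(\eta e^{iN\ph}g(z))$, the functional $\ell$ is close to the evaluation of $g$ at one point of the unit disc.

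\begin{lemma}\label{lemA}
Let $1/n\le t\le1$ and $|nt-p|\le1$. Put $r=(1-t)/(1+t)$ and $d_j=a_j-r^j$. Then $d_0=0$, and for all $j\ge0$
\[
|d_{j+1}-d_j|\le\frac Cn\,e^{-jt/4},\qquad |d_j|\le\frac{Cj}{n}\,e^{-jt/4}.
\]
\end{lemma}

\noindent{\bf Proof.} The assumptions give $t/2\le p/n\le2t$. By \eqref{tau} we have $a_{j+1}=(1-\delta_j)a_j$ with
\[
\delta_j=\frac{2p}{m+p}\Big(1+\frac{\vartheta}{m}\Big),\qquad m=\max(N-2j,p),\qquad \vartheta=\frac{m-p}{m+p-2}\in[0,1],
\]
where $\vartheta=0$ if $m=p$. Both $\delta_j$ and $1-r=2nt/(n+nt)$ lie in $[t/2,1]$. Therefore $a_j$ and $r^j$ are at most $e^{-jt/2}$.

Consider the first inequality for $j\le n/8$. If $n<8$, then $j=0$ and it is trivial. Otherwise $n\ge m\ge n-1-2j\ge n/2$, and comparing both $\delta_j$ and $1-r$ with $2p/(n+p)$ gives $|\delta_j-(1-r)|\le C(1+jt)/n$. Telescoping the difference of the products $a_j$ and $r^j$, we get $|d_j|\le Cj(1+jt)e^{-jt/2}/n$. Since $1-r\le 2t$, it follows that
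\[
|d_j-d_{j+1}|=\big|a_j(\delta_j-(1-r))+(1-r)d_j\big|\le\frac Cn(1+jt)^2e^{-jt/2}\le \frac Cn e^{-jt/4}.
\]

Now let $j>n/8$. The polynomial \eqref{tau} in $m$ has only real zeros, the largest being $\max(p-2,0)$. If we replace it by $0$ to the left of this zero, we obtain a convex nondecreasing function whose value at $N-2j$ is $\tau a_j$. So $(a_j)$ is convex and nonincreasing, and
\[
0\le a_j-a_{j+1}\le\frac2j\,a_{\lceil j/2\rceil}\le\frac{16}{n}e^{-jt/4}.
\]
The same holds for $(r^j)$, and the first inequality is proved. The second follows by summing the first over the indices below $j$ if $jt\le1$, and over the remaining indices if $jt>1$. \hfill$\Box$

\section{Efficient designs for all coefficients in models with no intercept}\label{sec3}

We first describe the designs. Let $1\le p_0\le p_1\le n$ be integers, let $A\ge1$, and put
\[
L=\log\frac{p_1}{p_0},\qquad I=\Big[\log\frac{p_0}n,\ \log\frac{p_1}n\Big].
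\]
Writing $\partial I$ for the set of endpoints of $I$, we define
\begin{equation}\label{w}
w(y)=e^{-\dist(y,I)/4}+Ae^{-\dist(y,\partial I)/4},\qquad W=\int_{\mathbb R}w(y)\,dy\le L+8+16A .
\end{equation}
Let $\xi_A$ be the symmetric design under which $y=\log(|x|/\sqrt{1-x^2})$ has the density $w/W$. It is essentially uniform on the logarithmic scale between $p_0/n$ and $p_1/n$, with additional mass near both ends. In terms of $\ph$ it has the density $\rho/(2W)$, where
\[
\rho(\ph)=\frac{w(\log|\tan\ph|)}{|\sin\ph|\cos\ph}.
\]
For $N\in\{n-1,n\}$, the design $\xi_{A,N}$ arises from $\xi_A$ by rounding $\ph$ to the nearest of the points $\ph_\nu=-\pi/2+\nu\pi/N$, $\nu=0,\dots,N$. It is supported at the extremal points of $T_N$.

\begin{theorem}\label{main}
There are absolute constants $C$ and $A_0$ such that the following holds in model \eqref{model} for all $n\ge2$ and $A\ge A_0$.
\begin{itemize}
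\item[(a)] If $S=\{p_0,p_0+1,\dots,p_1\}$, then
\[
\frac L\pi-C\le R_n(S)\le R(\xi_A,S)\le\frac{L+8+16A}{\pi}.
\]
In particular, $R_n=\pi^{-1}\log n+O(1)$.
\item[(b)] If $p_0$, $p_1$ and $N$ have the same parity and $S=\{p_0,p_0+2,\dots,p_1\}$, then
\[
\frac{2L}{\pi^2}-C\le R_n(S)\le R(\xi_{A,N},S)\le\frac{2(L+8+16A)}{\pi^2}.
\]
\item[(c)] If $S\subset\{1,\dots,n\}$ meets exactly $D\ge1$ of the blocks $[2^k,2^{k+1})$, $k=0,1,\dots$, then
\[
D/C\le R_n(S)\le CD .
\]
\end{itemize}
\end{theorem}

The value of $A_0$ is not needed to obtain asymptotically optimal designs. For example, the choice $p_0=1$, $p_1=n$, $A=1+\sqrt{\log n}$ gives every coefficient an efficiency of at least $(\pi-o(1))/\log n$.

\medskip
\noindent{\bf Proof.} The upper bounds in (a) and (b) are proved in Steps 1--3, the lower bounds in Steps 4 and 5, and part (c) in Step 6.

\medskip
\noindent\emph{Step 1: reduction of the upper bounds.} Fix $p\in[p_0,p_1]$ and take $t=p/n$ in Lemma \ref{lemA}. Note that $Nt\ge p/2$. Put
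\[
v(u)=w(u+\log t),\qquad \beta=e^{-\dist(\log t,\partial I)/4}.
\]
Since $\dist(\log t,\partial I)\le\log(p/p_0)$, definition \eqref{w} gives
\begin{equation}\label{v}
p^{-1/4}\le\beta\le1,\qquad v(u)\ge A\beta e^{-|u|/4},\qquad |v'|\le v/4\ \text{ a.e.}
\end{equation}
We shall use the probability densities
\[
\kappa_1(u)=\frac1{\pi\cosh u},\qquad \kappa_2(u)=\frac1{2\cosh^2u},
\]
which are bounded by $2e^{-|u|}$, and the numbers $K_\iota=\int_{\mathbb R}\kappa_\iota/v\,du$ for $\iota=1,2$.

If $u+\log t\in I$, then $1/v(u)\le X/(X+A\beta)$ with $X=e^{|u|/4}$. This bound is concave and increasing in $X$, and $\int X\kappa_\iota\,du\le6$, so Jensen's inequality applies to this part of $K_\iota$. If $u+\log t$ has distance $s>0$ from $I$, then $\kappa_\iota(u)\le2\beta^4e^{-s}$ and $v(u)\ge Ae^{-s/4}$. Adding the two contributions we get
\begin{equation}\label{K}
K_\iota\le\frac1{1+A\beta/6}+\frac{6\beta}A\le 7 .
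\end{equation}
In the next two steps we show that
\begin{align}
\Phi_p(\xi_A)&\le\frac W\pi\,\tau^2\Big(K_1+\frac{C\beta}{\sqrt A}\Big),\label{up1}\\
\Phi_p(\xi_{A,N})&\le\frac{2W}{\pi^2}\,\tau^2\Big(K_2+\frac{C\beta}{\sqrt A}\Big).\label{up2}
\end{align}
This suffices. Indeed, for $A\ge12C_0$ we have
\[
\frac1{1+C_0\beta}-\frac1{1+A\beta/6}\ge\frac{C_0\beta}{(1+C_0)(1+2C_0)}.
\]
By \eqref{K}, the brackets in \eqref{up1} and \eqref{up2} are therefore at most $1/(1+C_0\beta)$ once $A$ exceeds an absolute constant $A_0$. As $\beta\ge1/p$, Lemma \ref{lemV} gives $\tau^2/(1+C_0\beta)\le V_p$, and the upper bounds follow from \eqref{w}.

Both steps use the norm $\|F\|^2=\int|F|^2/\rho\,d\ph$, the function $d(z)=\sum_{j\ge1}d_jz^j$ and the Poisson kernel
\[
\Pi(\ph)=1+2\sum_{j\ge1}r^j\cos2j\ph=\frac{t}{t^2\cos^2\ph+\sin^2\ph}.
\]
On $(0,\pi/2)$ we substitute $\tan\ph=te^u$, so that
\begin{equation}\label{subst}
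d\ph=\sin\ph\cos\ph\,du,\qquad \frac1\rho=\frac{\sin\ph\cos\ph}{v(u)},\qquad \frac1\Pi=2\sin\ph\cos\ph\,\cosh u .
\end{equation}
By \eqref{v}, \eqref{subst} and symmetry,
\begin{equation}\label{weights}
\frac1\rho\le\frac1{A\beta\,\Pi},\qquad\text{and moreover}\qquad \frac1\Pi\le t+\frac{|1-z|^2}{4t}.
\end{equation}
By Lemma \ref{lemA}, the $j$th Taylor coefficients of $d(z)$ and $(1-z)d(z)$ are bounded by $Cp^{-1}e^{-jt/8}$ and $Ctp^{-1}e^{-jt/8}$, respectively. With $z_\nu=e^{-2i\ph_\nu}$, Parseval's identity and the second part of \eqref{weights} now give
\begin{equation}\label{pars}
\int\frac{|d(z)|^2}{\Pi(\ph)}\,d\ph\le\frac C{p^2},\qquad
\frac1N\sum_{\nu=1}^N\frac{|d(z_\nu)|^2}{\Pi(\ph_\nu)}\le\frac C{p^2}.
\end{equation}
For the second estimate we use the discrete version
\[
\frac1N\sum_{\nu=1}^N\Big|\sum_{j\ge0}\lambda_jz_\nu^j\Big|^2\le\sum_{j=0}^{N-1}\Big(\sum_{l\ge0}|\lambda_{j+lN}|\Big)^2 .
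\]
The summation over $l$ costs only a constant factor, because $Nt\ge1/2$.

\medskip
\noindent\emph{Step 2: proof of \eqref{up1}.} Consider the integrable function
\[
G(z)=\frac{(1-r^2)^{1/2}}{(1-\bar z^2)^{1/2}\,(1-rz)},\qquad |z|=1,
\]
with the principal branch of the root. Expanding $(1-\bar z^2)^{-1/2}$ in powers of $\bar z$ shows that $G$ has real Fourier coefficients, and that the coefficient of $z^j$ is $r^j$ for all $j\ge0$. The corresponding coefficient of $G+d$ is $a_j$. Put
\[
\Lambda_0=\re(\eta e^{iN\ph}G),\qquad \Lambda=\re\big(\eta e^{iN\ph}(G+d)\big).
\]
Then $\Lambda(-\ph)=(-1)^p\Lambda(\ph)$, and for $0\le j\le N/2$
\[
\frac2\pi\int c_{N-2j}\,\Lambda\,d\ph=a_j+\eta^2a_{N-j}=a_j .
\]
By \eqref{ell}, $\ell(P)=\frac2\pi\int P\Lambda\,d\ph$ for every polynomial $P$ of degree at most $n$. Since $\int P^2\rho\,d\ph=2W\int P^2d\xi_A$, the Cauchy--Schwarz inequality and \eqref{var} yield
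\begin{equation}\label{cs}
\Phi_p(\xi_A)\le\frac{8W}{\pi^2}\,\tau^2\big(\|\Lambda_0\|+\|d\|\big)^2 .
\end{equation}
From \eqref{v}, \eqref{weights} and \eqref{pars} we get $\|d\|^2\le C/(A\beta p^2)\le C\beta^2/A$.

To evaluate $\|\Lambda_0\|$, note that
\[
1-\bar z^2=-4ie^{2i\ph}\sin\ph\cos\ph,\qquad 1-rz=(1+r)e^{-i\ph}(t\cos\ph+i\sin\ph).
\]
Together with \eqref{subst} this gives, on $(0,\pi/2)$,
\[
\frac{G^2}{\rho}\,d\ph=F(u)\,du,\qquad F(u)=\frac{ie^u}{4v(u)(1+ie^u)^2},\qquad |F(u)|=\frac1{8v(u)\cosh u}.
\]
The function $2\Lambda_0^2=|G|^2+\eta^2\re(e^{2iN\ph}G^2)$ is even in $\ph$, and hence
\[
\|\Lambda_0\|^2=\frac\pi8K_1+\eta^2\re\int_{\mathbb R}e^{2iN\ph(u)}F(u)\,du .
\]
By \eqref{v} we have $|F|+|F'|\le Ce^{-3|u|/4}/(A\beta)$ a.e. So the range $|u|>\log p$ contributes at most $Cp^{-3/4}/(A\beta)$ to the last integral. On $|u|\le\log p$ we integrate by parts. The function $1/\ph'(u)=2\cosh(u+\log t)$ and its derivative are bounded in modulus by $2e^{|u|}/t$, so this range contributes at most $Cp^{1/4}/(NtA\beta)\le Cp^{-3/4}/(A\beta)$. Since $p^{-3/4}\le\beta^3$, we obtain
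\[
\|\Lambda_0\|^2\le\frac\pi8K_1+\frac{C\beta^2}{A}.
\]
Inserting both estimates into \eqref{cs} and using $K_1\le7$ proves \eqref{up1}.

\medskip
\noindent\emph{Step 3: proof of \eqref{up2}.} For a function $Q$ of $\ph$, let $\widetilde Q(\ph)$ be its value at the point $\ph_\nu$ nearest to $\ph$. Put
\[
\Omega=1+2\sum_{j\ge1}a_j\cos2j\ph=\Pi+2\re d .
\]
At the points $\ph_\nu$ we have $\eta e^{iN\ph}=c_N=\pm1$, and so $c_Nc_{N-2j}=\cos2j\ph$. Since $a_j=0$ for $j\ge N/2$, the discrete orthogonality of the cosines shows that
\[
\ell(P)=\frac1\pi\int\widetilde c_N\,\widetilde\Omega\,\widetilde P\,d\ph
\]
for $P=c_{N-2j}$, $0\le j\le N/2$. For polynomials of the opposite parity both sides vanish. The identity thus holds whenever $\deg P\le n$. As $\int\widetilde P^2\rho\,d\ph=2W\int P^2d\xi_{A,N}$, we obtain
\[
\Phi_p(\xi_{A,N})\le\frac{2W}{\pi^2}\,\tau^2\big(\|\Pi\|+\|\widetilde\Omega-\Pi\|\big)^2 .
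\]
By \eqref{subst}, $\|\Pi\|^2=K_2$. Moreover $|(\log\Pi)'|\le1/t$, and rounding moves $\ph$ by at most $\pi/(2N)$. Hence $e^{-\pi/p}\le\widetilde\Pi/\Pi\le e^{\pi/p}$. Using $\int\Pi\,d\ph=\pi$, \eqref{weights} and the second part of \eqref{pars}, we find
\[
\|\widetilde\Omega-\Pi\|^2\le\frac{C}{A\beta}\Big(\int\frac{(\widetilde\Pi-\Pi)^2}{\Pi}\,d\ph+\int\frac{|\widetilde d\,|^2}{\widetilde\Pi}\,d\ph\Big)\le\frac{C}{A\beta p^2}\le\frac{C\beta^2}A .
\]
Since $K_2\le 7$, this proves \eqref{up2}.

\medskip
\noindent\emph{Step 4: test polynomials.} Let $n\ge9$ and $J=\lfloor(n-1)/4\rfloor$. Let $\sigma$ be the Fej\'er mean on the unit circle, which multiplies the $j$th Fourier coefficient by $(1-|j|/J)_+$. It is a convolution with a probability density, so it increases neither the supremum nor the total variation.

We first construct a factor that removes the intercept. For $0\le\alpha<1$ let
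\[
\psi_\alpha(z)=\frac{\alpha-z}{1-\alpha z}=\alpha-(1-\alpha^2)\sum_{j\ge1}\alpha^{j-1}z^j .
\]
Since $\psi_\alpha(1)=-1$, we have
\[
(\sigma\psi_\alpha)(1)\le-1+(1-\alpha^2)\sum_{j\ge1}\frac jJ\,\alpha^{j-1}=-1+\frac{1+\alpha}{J(1-\alpha)} .
\]
This is negative for $\alpha=1-2/J$, whereas $(\sigma\psi_\alpha)(1)\to1$ as $\alpha\to1$. So for some $\alpha\in(1-2/J,1)$ the real polynomial $q=\sigma\psi_\alpha$ satisfies $q(1)=0$. On the circle $|q|\le1$, and the variation of $q$ is at most $2\pi$. For $0<t\le1$ and $r=(1-t)/(1+t)$, Harnack's inequality applied to $\re(1-q)$ gives
\begin{equation}\label{q}
0\le1-q(r)\le\frac{1-\alpha}{t}\le\frac C{nt}.
\end{equation}

Next let $H$ be one of the functions
\[
H_1(\zeta)=\frac1{\cosh(\zeta/2)},\qquad H_2(\zeta)=\frac{\zeta}{\sinh\zeta},\qquad |\im\zeta|\le\frac\pi2,
\]
and define
\[
h_t(z)=H\Big(\log\frac{1-z}{t(1+z)}\Big),\qquad g_t=q\cdot\sigma h_t .
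\]
The function $h_t$ is analytic in the unit disc and continuous on its closure, with $h_t(\pm1)=0$. It has real Taylor coefficients and satisfies $h_t(r)=1$. Its boundary values are $H(u\pm i\pi/2)$, where $u=\log(|\tan\ph|/t)$ and the sign is that of $\ph$. We record that
\begin{equation}\label{bdry}
\Big|H_1\Big(u\pm\frac{i\pi}2\Big)\Big|^2=\frac2{\cosh u},\qquad H_2\Big(u\pm\frac{i\pi}2\Big)=\frac{\pi/2\mp iu}{\cosh u}.
\end{equation}
The variation of $h_t$ on the circle is finite and independent of $t$, and so the variation of $g_t$ is at most $C$. Hence the $j$th Taylor coefficients of $h_t$ and $g_t$ are bounded by $C/j$ for $j\ge1$. In particular $|\sigma h_t(r)-1|\le CJ^{-1}\sum_jr^j\le C/(nt)$. By \eqref{q} we conclude that $g_t(r)=1+O(1/(nt))$.

Now let $1/n\le t\le1$ and $|nt-p|\le1$. The polynomial $g_t(z)=\sum_j g_{t,j}z^j$ has degree at most $2J\le N/2$ and vanishes at $z=1$. Therefore
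\[
P_{p,t}=\re\big(\eta e^{iN\ph}g_t(z)\big)=\sum_jg_{t,j}\,c_{N-2j}
\]
is a polynomial in $x$ of degree at most $n$ with $P_{p,t}(0)=0$. It depends on $p$ only through the parity of $p$. By Lemma \ref{lemA},
\[
\ell(P_{p,t})=g_t(r)+\sum_{j\ge1}g_{t,j}d_j=1+O\Big(\frac1{nt}\Big).
\]
Let $\xi$ be any design with $R=R(\xi,S)<\infty$. For $p\in S$ we have $\Phi_p(\xi)\le R\tau^2$, and \eqref{var} gives
\begin{equation}\label{test}
1-\frac C{nt}\le\ell(P_{p,t})^2\le R\int P_{p,t}^2\,d\xi .
\end{equation}

\medskip
\noindent\emph{Step 5: the lower bounds in (a) and (b).} We may assume that $L>\log9$. Then $n>9p_0$.

For part (b) take $H=H_2$. Let $|z|=1$, and let $\lambda$ be a complex number with $|\lambda|\le1$. Since $\int\cosh^{-2}u\,du=2$ and $\int u^2\cosh^{-2}u\,du=\pi^2/6$, formula \eqref{bdry} shows that
\[
\int_0^\infty\big(\re(\lambda h_t(z))\big)^2\,\frac{dt}t\le\frac{\pi^2}2(\re\lambda)^2+\frac{\pi^2}6(\im\lambda)^2\le\frac{\pi^2}2 .
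\]
By Jensen's inequality the bound $\pi^2/2$ remains true, for every such $\lambda$ and $z$, if $h_t$ is replaced by $\sigma h_t$. Choosing $\lambda=\eta e^{iN\ph}q(z)$ we get $\int P_{p,t}(x)^2\,dt/t\le\pi^2/2$ for all $x\in[-1,1]$. For each $t\in[p_0/n,p_1/n]$ there is a $p\in S$ with $|nt-p|\le1$. Integrating \eqref{test} over this interval with respect to $dt/t$ gives $L-C\le R\pi^2/2$, as required.

For part (a) take $H=H_1$. For each $t\in[p_0/n,p_1/n]$ the set $S$ contains an even $p$ and an odd $p'$ within distance $1$ of $nt$. The two values of $N$ differ by one, and
\[
\cos^2\chi+\sin^2(\chi\pm\ph)=1\pm\sin(2\chi\pm\ph)\sin\ph\le1+|x|
\]
for all real $\chi$. Hence $P_{p,t}^2+P_{p',t}^2\le(1+|x|)|g_t|^2\le(1+|x|)\,\sigma(|h_t|^2)$. Integrating \eqref{test} over an interval $[t_0,t_1]\subset[p_0/n,p_1/n]$ we obtain
\begin{equation}\label{avg}
2\log\frac{t_1}{t_0}-C\le R\int(1+|x|)\,\sigma B\,d\xi,
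\end{equation}
where, by \eqref{bdry},
\begin{equation}\label{B}
B(\ph)=\int_{t_0}^{t_1}|h_t(z)|^2\,\frac{dt}t=4\arctan\frac{t_1}{|\tan\ph|}-4\arctan\frac{t_0}{|\tan\ph|}.
\end{equation}
Choose $t_0=p_0/n$ and $t_1=\min(p_1/n,1/2)$. Then $\log(t_1/t_0)\ge L-\log2$ and $B\le4\omega$, where $\omega=\arctan(\frac12|\cot\ph|)$. From
\[
|x|\,\omega\le|\tan\ph|\,\omega=\frac{\omega\cos\omega}{2\sin\omega}\le\frac\pi4\cos\omega\le\frac\pi2-\omega
\]
we get $4(1+|x|)\omega\le2\pi$. The function $\omega$ is $\pi$-periodic and Lipschitz continuous, so the standard estimate for Fej\'er means gives $|\sigma\omega-\omega|\le Cn^{-1}\log n$. Thus \eqref{avg} implies
\[
2L-C\le R\,(2\pi+Cn^{-1}\log n).
\]
Since $L\le\log n$, it follows that $R\ge L/\pi-C$.

\medskip
\noindent\emph{Step 6: part (c).} By (a), $R_n(S')\le C$ for every set $S'$ contained in one block. The upper bound now follows from \eqref{sub}. For the lower bound we may assume $n\ge9$. Select one $p\in S$ from each of the $D$ blocks, and use \eqref{test} with $H=H_1$ and $t=p/n$. The selected indices satisfy $\sum1/p\le2$. Any interval of length $\log2$ contains at most two of the numbers $\log(p/n)$, so \eqref{bdry} gives
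\[
\sum_pP_{p,p/n}^2\le\sigma\Big(\sum_p|h_{p/n}|^2\Big)\le C .
\]
Summing \eqref{test} we obtain $D-C\le CR$. As $R\ge1$, this completes the proof. \hfill$\Box$

\medskip
The logarithmic spacing of the design $\xi_A$ cannot be avoided.

\begin{theorem}\label{shape}
Let $\xi_n$ be designs with $R(\xi_n,\{1,\dots,n\})/R_n\to1$, and let $X_n$ have distribution $\xi_n$. Then $\log(1/|X_n|)/\log n$ converges in distribution to the uniform distribution on $[0,1]$.
\end{theorem}

\noindent{\bf Proof.} Fix $0<a<b<1$ and $0<2\epsilon<\min(a,1-b)$. We use \eqref{avg} with $t_0=n^{-b}$ and $t_1=n^{-a}$. By \eqref{B} we have $B\le2\pi$ everywhere, and $B\le4n^{-\epsilon}$ outside the set
\[
\{\ph:\ n^{-b-\epsilon}\le|\tan\ph|\le n^{-a+\epsilon}\}.
\]
Let $U_n=\{x:n^{-b-2\epsilon}\le|x|\le n^{-a+2\epsilon}\}$. If $x\notin U_n$ and $n$ is large, then $\ph$ has distance at least $n^{-b-\epsilon}/2$ from the displayed set. The mass of the Fej\'er kernel beyond this distance is $O(n^{b+\epsilon-1})$. Hence $\sigma B\to0$ uniformly outside $U_n$, while $(1+|x|)\sigma B\le2\pi+o(1)$ on $U_n$. Since $R\sim\pi^{-1}\log n$, inequality \eqref{avg} yields
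\[
\liminf_{n\to\infty}\xi_n(U_n)\ge b-a .
\]
As $a$, $b$ and $\epsilon$ are arbitrary, the variable $\log(1/|X_n|)/\log n$ falls into any open subinterval of $(0,1)$ with a probability whose lower limit is at least the length of that subinterval. This implies the assertion. \hfill$\Box$

\begin{corollary}\label{cor}
\begin{itemize}
\item[(a)] For model \eqref{model} on the design space $[0,1]$, the factor corresponding to $R_n$ equals $2\pi^{-2}\log n+O(1)$.
\item[(b)] Theorems \ref{main} and \ref{shape} also hold in the model with an intercept on $[-1,1]$. Adding the intercept to the coefficients of interest increases $R_n(S)$ by at most $1$.
\end{itemize}
\end{corollary}

\noindent{\bf Proof.} (a) Let $\xi$ be a design on $[-1,1]$ and let $\xi'$ be its image under $x\mapsto x^2$. Restricting \eqref{var} to even polynomials shows that the variance for $\theta_{2p}$ under $\xi$ in degree $2n$ is at least the variance for $\theta_p$ under $\xi'$ in degree $n$. Equality holds if $\xi$ is symmetric. The factor in question is therefore $R_{2n}(\{2,4,\dots,2n\})$, and Theorem \ref{main}(b) applies.

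(b) Now the condition $P(0)=0$ is dropped from \eqref{var}, and $V_p=\tau^2$. Steps 2 and 3 represent $\ell$ on all polynomials of degree at most $n$, and the polynomials of Step 4 remain admissible. So the proofs are unchanged. The last assertion follows as in \eqref{sub} by mixing with the design concentrated at $0$, which is optimal for the intercept. \hfill$\Box$

\begin{example}\label{ex1}
For coefficients of one parity and a small degree the loss is slight. Let $n=4$ and $S=\{1,3\}$. The two optimal designs of \citet{dms2019} are symmetric and supported at $\pm1,\pm\frac12$, with total mass $\frac89$ and $\frac23$ at $\pm\frac12$, respectively. The design
\[
\begin{pmatrix}-1&-\frac12&\frac12&1\\[2pt] \frac19&\frac7{18}&\frac7{18}&\frac19\end{pmatrix}
\]
has $\Phi_1/V_1=\frac{64}{63}+\frac1{18}$ and $\Phi_3/V_3=\frac47+\frac12$. Its efficiency is $\frac{14}{15}$ for both coefficients.
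\end{example}

\begin{example}\label{ex2}
Under the arcsine design $\ph$ is uniformly distributed. Hence $\Phi_1=2(1^2+3^2+\dots+N^2)$, while $V_1=N^2$. The efficiency for $\theta_1$ is
\[
\frac{3N}{(N+1)(N+2)}\sim\frac3n ,
\]
compared with the guarantee $(\pi-o(1))/\log n$ for all coefficients in Theorem \ref{main}(a).
\end{example}

\begin{example}\label{ex3}
The number of coefficients of interest does not determine the loss. By Theorem \ref{main}(c), one design estimates all $\theta_p$ with $n/2\le p\le n$ with efficiency bounded away from $0$. For the much smaller set $\theta_1,\theta_2,\theta_4,\theta_8,\dots$ the best guaranteed efficiency is of order $1/\log n$, the same order as for all $n$ coefficients.
\end{example}

\begin{example}\label{ex4}
The constant $1/\pi$ also appears in an exact formula. Because model \eqref{model} has no intercept, the infinite measure $dx/(2|x|)$ on $[-1,1]$ has a finite information matrix $M$. Its entries are $1/(p+p')$ if $p+p'$ is even and $0$ otherwise. For $p=2l+1$, the inversion formula for Cauchy matrices gives
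\[
\frac{e_p^\top M^{-1}e_p}{V_p}=\frac{2p}{\tau^2}\prod_{\substack{p'\le N\ \mathrm{odd}\\ p'\ne p}}\Big(\frac{p+p'}{p-p'}\Big)^2
=\frac p2\,\binom{2l}{l}^2 16^{-l}\Big(1+\frac pN\Big)^2 .
\]
As $n\to\infty$, this tends to $1/\pi$ if $p\to\infty$ and $p/n\to0$. It tends to the larger values $1/2$ for $p=1$ and $4/\pi$ for $p=N$. The second term in \eqref{w} compensates for this excess at the two ends of the range of indices.
\end{example}

\begin{small}
\begin{thebibliography}{99}

\bibitem[Dette(1997)]{dette1997} Dette, H. (1997). Designing experiments with respect to `standardized' optimality criteria. \emph{Journal of the Royal Statistical Society, Series B}, 59:97--110.

\bibitem[Dette and Franke(2001)]{df2001} Dette, H. and Franke, T. (2001). Robust designs for polynomial regression by maximizing a minimum of $D$- and $D_1$-efficiencies. \emph{Annals of Statistics}, 29:1024--1049.

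\bibitem[Dette et~al.(2019)]{dms2019} Dette, H., Melas, V.~B., and Shpilev, P. (2019). Optimal designs for estimating individual coefficients in polynomial regression with no intercept. arXiv:1906.08343.

\bibitem[Dette et~al.(2020a)]{dms2020a} Dette, H., Melas, V.~B., and Shpilev, P. (2020a). Some explicit solutions of $c$-optimal design problems for polynomial regression with no intercept. \emph{Annals of the Institute of Statistical Mathematics}, doi:10.1007/s10463-019-00736-0.

\bibitem[Dette et~al.(2020b)]{dms2020b} Dette, H., Melas, V.~B., and Shpilev, P. (2020b). A note on optimal designs for estimating the slope of a polynomial regression. arXiv:2009.08853.

\bibitem[Dette and Sahm(1998)]{ds1998} Dette, H. and Sahm, M. (1998). Minimax optimal designs in nonlinear regression models. \emph{Statistica Sinica}, 8:1249--1264.

\bibitem[Dette and Studden(1994)]{ds1994} Dette, H. and Studden, W.~J. (1994). Optimal designs with respect to Elfving's partial minimax criterion in polynomial regression. \emph{Annals of the Institute of Statistical Mathematics}, 46:389--403.

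\bibitem[Elfving(1959)]{elfving1959} Elfving, G. (1959). Design of linear experiments. In \emph{Probability and Statistics: The Harald Cram\'er Volume}, pages 58--74. Wiley, New York.

\bibitem[Kiefer and Studden(1976)]{ks1976} Kiefer, J. and Studden, W.~J. (1976). Optimal designs for large degree polynomial regression. \emph{Annals of Statistics}, 4:1113--1123.

\bibitem[Murty(1971)]{murty1971} Murty, V.~N. (1971). Minimax designs. \emph{Journal of the American Statistical Association}, 66:319--320.

\bibitem[Pukelsheim(2006)]{puk2006} Pukelsheim, F. (2006). \emph{Optimal Design of Experiments}. SIAM, Philadelphia.

\bibitem[Studden(1968)]{studden1968} Studden, W.~J. (1968). Optimal designs on Tchebycheff points. \emph{Annals of Mathematical Statistics}, 39:1435--1447.

\bibitem[Szeg\H{o}(1975)]{szego1975} Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}. American Mathematical Society, Providence, R.I.

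\end{thebibliography}
\end{small}

\end{document}
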